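# The Key Cost of a Noisy Look in Secure Gaussian Source Compression

Claude

*Autonomous unpublished manuscript*

**Abstract.** One bit of secret key per symbol is known to give the best possible squared-error secrecy payoff for an i.i.d. Gaussian source, even against an eavesdropper who sees the past. This paper asks what becomes of that bit when the eavesdropper also observes the source in Gaussian noise, however strong the noise is. Three scenarios are treated. If she has no other side information, the optimal payoff is found in closed form. If she sees the past source symbols, the ideal payoff is reached exactly when the key rate is at least the communication rate. If she also sees the past reconstructions, no finite key rate reaches it, and as the key rate grows the loss decays doubly exponentially, with a constant that is determined exactly. The proof also gives the exact doubly exponential rate at which the entropy-constrained capacity and the strong data processing curve of the Gaussian channel approach capacity at fixed signal-to-noise ratio.

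## I. Introduction

Song, Cuff and Poor [1] showed that a Gaussian source can be compressed at the rate-distortion limit, with maximum distortion at an eavesdropper, by encrypting only the sign of each reconstruction symbol. This work tests that result against an eavesdropper who has a noisy look at the source. Against their strongest eavesdropper, the key rate needed for the ideal payoff jumps from at most one bit to infinity. The key rate needed to come within $\epsilon$ of it is $\frac12\ln\ln(1/\epsilon)$ nats, plus an explicit constant, plus a vanishing term.

Perfect secrecy in Shannon's sense [2] takes as much key as message. Yamamoto [3] measured secrecy by the eavesdropper's distortion instead. Cuff [4] and Schieler and Cuff [5] made this measure robust by disclosing the past to her, and found the optimal tradeoff for finite alphabets. Gaussian versions appear in [1] and [6]. Eavesdroppers with side information, but without causal disclosure, are studied in [7] and [8].

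The sign scheme suggests a question that does not seem to have been asked. Suppose Alice reports a sensor reading to Bob, and Eve owns a poor sensor of her own. The public message leaves two candidates for Bob's reconstruction, and even a poor sensor helps Eve choose between them. A message that was worthless alone is now worth something. How much key makes it worthless again?

In this paper, we answer the question for the three eavesdroppers of [1]. The main result is Theorem 3. The closest quantitative result is that of Calmon, Polyanskiy and Wu [9] on Gaussian channel inputs that carry at most $h$ nats. It places the gap to capacity between $\exp(-c_1e^{4h})$ and $c_2\exp(-c_3e^{h})$; see also [10, Prop. 2]. Theorem 4 shows that this gap is $\exp(-(c+o(1))e^{2h})$ and identifies $c$. Gauss–Hermite channel inputs are due to Wu and Verdú [11]. Their entropy, recalled in [10], already makes the order $e^{2h}$ achievable. Approximation with a limited number of atoms is studied further in [12]. Rescaled Gauss–Hermite rules come from numerical integration [13], [14], and bounding an atom by a squared reproducing kernel is the classical Chebyshev–Markov–Stieltjes device [15]. The secrecy problem needs two more things. The Gaussian law must be split exactly into posteriors that nearly all look Gaussian through noise. The converse must also bound mutual information, with no restriction on the number of atoms or on randomization at the decoder.

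## II. Problem Setup

Rates are in nats, and $R,R_s>0$. Alice observes an i.i.d. $\mathcal N(0,1)$ sequence $X^n$. She shares with Bob an independent uniform key $K$ taking at most $e^{nR_s}$ values. She sends a public message $M$, taking at most $e^{nR}$ values, drawn from $p(m|x^n,k)$. Bob draws $Y^n$ from $p(y^n|m,k)$. Eve alone observes
$$W_i=\rho X_i+\sqrt{1-\rho^2}\,N_i,\qquad 0<\rho<1,$$
where the $N_i$ are i.i.d. $\mathcal N(0,1)$ and independent of everything else. She forms $Z_i$ from $(M,W^i,O^{i-1})$, where $O_j$ is what is disclosed after time $j$. As in [1], the payoff is
$$\pi(x,y,z)=(z-x)^2-(y-x)^2,$$
and there are three scenarios.

*A. Weak Eavesdropper:* $O_j=W_j$.

*B. Causal Source Awareness:* $O_j=(W_j,X_j)$.

*C. Causal General Awareness:* $O_j=(W_j,X_j,Y_j)$.

Put
$$D=e^{-2R},\qquad \beta=\rho^2(1-D).$$
Bob's distortion is at least $D$, and Eve attains $1-\rho^2$ from $W_i$ alone. We therefore call $1-\rho^2-D$ the ideal payoff.

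**Definition 1.** The optimal payoff and the loss are
$$\Pi=\limsup_{n\to\infty}\ \sup_{\text{codes}}\ \inf_{\text{Eve}}\ \frac1n\sum_{i=1}^n\mathbb E\,\pi(X_i,Y_i,Z_i),\qquad \delta=1-\rho^2-D-\Pi .$$
The losses in the three scenarios are written $\delta_{\rm w}\le\delta_{\rm s}\le\delta_{\rm g}$.

All results also hold if Eve receives the whole of $W^n$ at the outset, because achievability is proved against that stronger eavesdropper.

We write $\phi_v$ for the $\mathcal N(0,v)$ density, $\phi=\phi_1$, and $d_H^2(p,q)=\int(\sqrt p-\sqrt q)^2\le \mathrm{KL}(p\|q)$. For a finite measure $\mu$, let
$$T\mu(w)=\int\phi_{1-\beta}(w-\sqrt\beta\,g)\,\mu(dg).$$
Taking characteristic functions shows that, for probability measures $\mu_k$,
$$d_H(T\mu_k,\phi)\to0\quad\Longrightarrow\quad\mu_k\to\mathcal N(0,1)\text{ weakly}.\tag{1}$$

## III. Secrecy Rate-Payoff Regions

For a Markov chain $U-X-W$, define
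$$J(U)=\mathbb E\Big[\Big(\partial_w\ln\frac{p(w|U)}{\phi(w)}\Big)^2\Big|_{w=W}\Big].$$
Differentiating the Gaussian kernel shows that this score equals $\rho(\mathbb E[X|U,W]-\rho W)/(1-\rho^2)$. Hence
$$\operatorname{mmse}(X|U,W)=1-\rho^2-\gamma J(U),\qquad\gamma=(1-\rho^2)^2/\rho^2.\tag{2}$$
The average Fisher information of $p(\cdot|U)$ is $1+J(U)$. Stam's inequality [16] says that a density of differential entropy $h$ has Fisher information at least $2\pi e\cdot e^{-2h}$. With Jensen's inequality, it gives
$$J(U)\ge e^{2I(W;U)}-1\ge2I(W;U).\tag{3}$$

Call $(U,V,Y)$ *admissible* if $W-X-(U,V)-Y$ is a Markov chain and
$$I(X;U,V)\le R,\qquad I(O;V|U)\le R_s.$$
Its single-letter loss is
$$\mathcal L=\gamma J(U)+\big(\mathbb E(X-Y)^2-D\big),$$
in which both terms are nonnegative. The next lemma adapts the coding theorem of [5], and its proof, to real alphabets.

**Lemma 1.** In each scenario, $\delta\ge\inf\mathcal L$ over admissible triples. Also, $\delta\le\mathcal L$ for every admissible triple in which $Y$ is a bounded function of $(U,V)$.

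*Proof.* Given a code, put $U_i=(M,O^{i-1})$ and $V=K$. The Markov chain holds at each time, and
$$nR\ge\sum_iI(X_i;M,K,X^{i-1})\ge\sum_iI(X_i;U_i,V),$$
$$nR_s\ge I(O^n;K|M)=\sum_iI(O_i;V|U_i).$$
Eve can play $\mathbb E[X_i|U_i,W_i]$. Adjoining a uniform time index to $U$ and using (2) proves the first claim.

For the second, replace $(U,V,Y)$ by fresh constants with a small probability. This makes both rate inequalities strict and changes $\mathcal L$ arbitrarily little. Split $R=R_1+R_2$ with $R_1>I(X;U)$ and $R_2>I(X;V|U)$. Draw a public codebook $\mathcal C$ with words $U^n(m_1)$ from $\prod P_U$ and $V^n(m_1,m_2,k)$ from $\prod P_{V|U}$, at rates $R_1,R_2,R_s$. Bob applies his function to each symbol. Let $Q$ be the law in which $M=(M_1,M_2)$ and $K$ are uniform and $(X^n,W^n)$ is drawn from $\prod P_{X,W|U,V}$.

We use the soft covering lemma [17, Sec. VII], valid for general alphabets. If one of $S$ independent samples of $A$ is chosen uniformly and passed through $P_{B|A}$, the expected total variation between the output law and $P_B$ is at most
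$$\mathbb P[\imath(A;B)>\ln S-\tau]+\tfrac12e^{-\tau/2}$$
for every $\tau$, where $\imath$ is the information density. Take $\tau=\sqrt n$ and use the law of large numbers.

Covering first over $m_2$ and then over $m_1$ shows that $Q_{\mathcal C,K,X^n}$ is within $o(1)$ of $P_{\mathcal C}P_KP_X^n$. Alice draws $M$ from $Q(m|x^n,k,\mathcal C)$, so the true joint law is within $o(1)$ of $Q$.

Next cover over $k$, with output $(O^n,X_i)$. The information density is a sum of $n-1$ i.i.d. terms of mean $I(O;V|U)<R_s$ and one further finite term. Thus, uniformly in $i$, the law of $(O^n,X_i)$ given $(\mathcal C,M)$ is on average within $o(1)$ of its memoryless law given $U^n(M_1)$. Under the latter law, Eve's error from $(\mathcal C,M,O^{i-1},W^n)$ is $\operatorname{mmse}(X|U,W)$.

Under all these laws $X_i$ is standard normal and $Y_i$ is bounded. Clipping $X_i$ at a large level therefore transfers both distortions to the true law, up to $o(1)$. Some codebook does at least as well as the average. ∎

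### A. Jointly Gaussian Solution for the Weak Eavesdropper

**Theorem 1.** For a **weak eavesdropper**,
$$\delta_{\rm w}=\gamma\Big(\frac{e^{-2R_s}}{1-\beta}-1\Big)^+ .$$

*Proof.* Take an admissible triple and let $d=\mathbb E(X-Y)^2\ge D$. Since $\mathbb E(W-\rho Y)^2=1-\rho^2+\rho^2d$,
$$I(W;U)\ge I(W;U,V)-R_s\ge-\tfrac12\ln(1-\rho^2+\rho^2d)-R_s .$$
By (3),
$$\mathcal L\ge\gamma\Big(\frac{e^{-2R_s}}{1-\rho^2+\rho^2d}-1\Big)^++d-D.$$
The first term has slope at least $-1$ in $d$, so the bound is smallest at $d=D$.

For achievability, write
$$X=\sqrt{1-D}\,G+\sqrt D\,N'\tag{4}$$
with $G,N'$ independent standard normals. Then $W$ and $G$ have correlation $\sqrt\beta$. Take $V=G$, and let $U$ be a constant or a Gaussian noisy copy of $G$, with $I(W;U)=(I(W;G)-R_s)^+$. The first inequality in (3) is then an equality. Let $Y$ be $\sqrt{1-D}\,G$, clipped at a level tending to infinity. ∎

The key rate needed for zero loss is $\frac12\ln\frac1{1-\beta}$, which vanishes with $\rho$. The other two scenarios behave differently.

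### B. Zero Loss under Causal Source Awareness

**Lemma 2.** Suppose an admissible triple has $\mathcal L\le\epsilon$, and put $G=\mathbb E[X|U,V]/\sqrt{1-D}$. Then $\mathbb EG^2\le1$, $\mathbb E(Y-\sqrt{1-D}\,G)^2\le\epsilon$, and
$$\mathbb E\,\mathrm{KL}\big(P_{X|U,V}\,\|\,\mathcal N(\sqrt{1-D}\,G,D)\big)+\mathbb E\,d_H^2(TP_{G|U},\phi)\le C\epsilon,\tag{5}$$
where $C$ depends only on $R$ and $\rho$.

*Proof.* Let $d=\operatorname{mmse}(X|U,V)\ge D$. The first two claims follow from
$$1=d+(1-D)\mathbb EG^2,\qquad d+\mathbb E(Y-\sqrt{1-D}\,G)^2=\mathbb E(X-Y)^2\le D+\epsilon .$$
The first term in (5) equals $I(X;U,V)-R+(d-D)/(2D)$, which is at most $\epsilon/(2D)$. Data processing then gives $\mathbb E\,\mathrm{KL}(P_{W|U}\|TP_{G|U})\le\epsilon/(2D)$. By (3), $\mathbb E\,\mathrm{KL}(P_{W|U}\|\phi)\le\epsilon/(2\gamma)$. The triangle inequality for $d_H$ finishes the proof. ∎

**Theorem 2.** Under **causal source awareness**, $\delta_{\rm s}=0$ if and only if $R_s\ge R$.

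*Proof.* If $R_s\ge R$, use (4) with $U$ constant, $V=G$, and $Y$ as in Theorem 1.

If $\delta_{\rm s}=0$, take admissible triples with $\mathcal L\le\epsilon\to0$. Let $\Delta(u)$ be the left side of (5) conditioned on $U=u$. Since $I(X;G|U)\le R_s$, for each triple there is a $u$ with
$$I(X;G|U=u)+\epsilon^{-1/2}\Delta(u)\le R_s+C\sqrt\epsilon .$$
Then $\Delta(u)\to0$. By (1) and Pinsker's inequality, the law of $(G,X)$ given $U=u$ converges weakly to the Gaussian pair (4), whose mutual information is $R$. Mutual information is weakly lower semicontinuous, so $R\le R_s$. ∎

### C. Optimal Payoff for Large Key Rates

For $0<\beta<1$, define
$$t=\sqrt{1-\beta^2},\qquad r=\frac{\beta}{1+t},\qquad c(\beta)=\frac\pi e\,t\ln\frac1r=\frac\pi e\,t\operatorname{artanh}t .$$

**Theorem 3.** Fix $0<\rho<1$.

(a) Fix $R$. Under **causal general awareness**, $\delta_{\rm g}>0$ for every finite $R_s$, and
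$$\lim_{R_s\to\infty}e^{-2R_s}\ln\frac1{\delta_{\rm g}}=c\big(\rho^2(1-e^{-2R})\big).$$

(b) If $R_s\to\infty$ and $R-R_s\to\infty$, then $e^{-2R_s}\ln(1/\delta)\to c(\rho^2)$ for both $\delta=\delta_{\rm s}$ and $\delta=\delta_{\rm g}$.

By part (a), the least key rate with $\delta_{\rm g}\le\epsilon$ is
$$\tfrac12\ln\ln\tfrac1\epsilon-\tfrac12\ln c(\beta)+o(1)\qquad(\epsilon\to0).$$
To first order in the exponent, each further bit of key raises the loss to the fourth power. Achievability is proved in Section IV and the converse in Section V.

## IV. Hermite Quantization

In Lemmas 3–6, $\beta\in(0,1)$ is a free parameter, and constants $C$ depend only on $\beta$. The estimates of this section are uniform over compact ranges of $\beta$. For an integer $m\to\infty$, put
$$\ell=m^{1/4},\qquad\kappa=\frac1\pi\sqrt{\frac mt}.$$

### A. Diagonalizing Eve's Observation

Write $\|f\|_\beta^2=\int f^2\phi_\beta$. For a finite measure $\lambda$, let $\Psi=\lambda*\phi_{1-\beta}$ and $\nu(f)=\int f\,d\lambda-\int f\,dx$. Bayes' rule gives $T(\phi\lambda)(w)=\phi(w)\Psi(\sqrt\beta w)$, so
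$$\int\frac{(T(\phi\lambda)-\phi)^2}{\phi}=\|\Psi-1\|_\beta^2.\tag{6}$$

Let $\eta_k$ be the Hermite functions, orthonormal in $L^2(dx)$ and scaled so that $\eta_k/\phi_t$ is a polynomial of degree $k$. They satisfy $\|\eta_k\|_\infty\le C$ (Cramér's inequality), $\|\eta_k\|_1\le C\sqrt{k+1}$, and
$$\sqrt{2t}\,\eta_k'=\sqrt k\,\eta_{k-1}-\sqrt{k+1}\,\eta_{k+1}.$$
The kernel $\int\phi_\beta(z)\phi_{1-\beta}(x-z)\phi_{1-\beta}(y-z)\,dz$ is the standard bivariate normal density with correlation $\beta$. Our parameters satisfy $\frac{1+r^2}{1-r^2}=\frac1t$ and $\frac{2r}{1-r^2}=\frac\beta t$. Mehler's formula [15] therefore expands this kernel as
$$\frac1{2\pi t}\exp\Big(-\frac{x^2+y^2-2\beta xy}{2t^2}\Big)=A\sum_{k\ge0}r^k\eta_k(x)\eta_k(y),\qquad A=\frac1{\sqrt{2\pi(1+t)}}.$$
Integrating this identity, and its mixed derivative, against $\nu\otimes\nu$ gives
$$\|\Psi-1\|_\beta^2=A\sum_kr^k\nu(\eta_k)^2,\qquad\|\Psi'\|_\beta^2=A\sum_kr^k\nu(\eta_k')^2.\tag{7}$$
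The bounds on $\eta_k$ justify the termwise operations.

Let $p_k$ be the orthonormal polynomials for the weight $\phi_t$. Put $\psi_k=p_k\sqrt{\phi_t}$ and
$$\Gamma(x,y)=\sum_{k<m}\psi_k(x)\psi_k(y).$$

**Lemma 3.** For all $x$, $\Gamma(x,x)\le Cm$. If $\theta=o(m^{-1/2})$, then $\Gamma(x,y)=(1+o(1))\kappa$ uniformly over $|x|,|y|\le2\ell$ with $|x-y|\le\theta$.

*Proof.* The first claim is Cramér's inequality. For the second, rescale to unit variance, so that the range is $|x|,|y|\le C\ell$. The Christoffel–Darboux formula gives
$$\Gamma(x,x)=m(\psi_m^2+\psi_{m-1}^2)-\sqrt m\,x\,\psi_m\psi_{m-1},\qquad\frac d{dx}\Gamma(x,x)=-\sqrt m\,\psi_m\psi_{m-1}.$$
Hence $|\frac d{dx}\ln\Gamma(x,x)|\le1/(2\sqrt m-|x|)$. Since $\psi_{2j}(0)^2=\binom{2j}j4^{-j}/\sqrt{2\pi}$, we have $\Gamma(0,0)\sim\sqrt m/\pi$. This proves the claim on the diagonal. Off the diagonal, the relation $\psi_k'=\sqrt k\,\psi_{k-1}-x\psi_k/2$ and Cauchy–Schwarz give $|\partial_x\Gamma(x,y)|\le C\sqrt m\,\kappa$. ∎

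### B. The Quantizer

Let $x_1,\dots,x_m$ be the zeros of $p_m$, and put $\omega_j=1/\Gamma(x_j,x_j)$. The Gauss rule for $\phi_t$ has nodes $x_j$ and weights $\omega_j\phi_t(x_j)$. It is exact for polynomials of degree below $2m$, and it does not overestimate the integral of a function whose $2m$th derivative is nonnegative [14, eq. (2.2)]. As in [14], we apply this to an exponential, here $x\mapsto e^{gx/t-g^2/(2t)}$. The result is
$$\sum_j\omega_j\,\phi_t(g-x_j)\le1\qquad\text{for all }g.\tag{8}$$

The terms of (8) can thus serve as probabilities. Given $G=g$, the quantizer acts as follows.

- With probability $\omega_j\phi_t(g-x_j)\mathbf 1\{|g-x_j|\le\ell\}$, it sets $V=j$, $U=g-x_j$ and $\hat G=U+x_j$.
- With the remaining probability, it sets $U=*$. It then takes $V=\hat G$ to be the multiple of $e^{-m^2}$ in $[-m^2,m^2]$ nearest to $g$.

Apart from the rare symbol $*$, Alice publishes the quantization error and encrypts the index. The nodes are those of a Gaussian of variance $t<1$, so they depend on the quality of Eve's observation.

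**Lemma 4.** Let $G\sim\mathcal N(0,1)$ and $W=\sqrt\beta\,G+\sqrt{1-\beta}\,N$, with $N$ standard normal and independent of $(G,U,V)$. Then $\hat G$ is bounded, and as $m\to\infty$,
$$\mathbb E(G-\hat G)^2\le e^{-m^2},\qquad J(U)\le r^{2m}e^{o(m)},\qquad H(V|U)\le\frac12\ln\frac{2em}{\pi t}+o(1).$$

*Proof.* Boundedness and the first estimate are immediate, since $\hat G=G$ unless $U=*$.

Take $\lambda=\sum_j\omega_j\delta_{x_j}$. By (8), $\lambda$ gives mass at most $C$ to each unit interval. Hence $\Psi,\Psi',\Psi''$ are bounded by $C$, and $\lambda(\mathbb R)\le Cm$. Exactness of the rule gives $\nu(\eta_k)=0$ for $k<2m$, so by (7),
$$\|\Psi-1\|_\beta^2+\|\Psi'\|_\beta^2\le C\sum_{k\ge2m-1}k^3r^k\le Cm^3r^{2m}.$$
If $|a|\le\ell$ and $|z|\le m^{2/3}$, then $\phi_\beta(z+a)\le e^{m^{11/12}/\beta}\phi_\beta(z)$. The other $z$ have mass $e^{-\Omega(m^{4/3})}$ under $\phi_\beta(z+a)$. Therefore, for some $\xi=r^{2m}e^{o(m)}$,
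$$\|\Psi(\cdot-a)-1\|_\beta^2+\|\Psi'(\cdot-a)\|_\beta^2\le\xi\qquad(|a|\le\ell).\tag{9}$$

*Fisher information.* Given $W=w$, the law of $G$ is $\mathcal N(z,1-\beta)$ with $z=\sqrt\beta w$. So $U$ has conditional density $\phi_t(a)\Psi(z-a)$ on $[-\ell,\ell]$, and its mass at $*$ is
$$\Psi_*(z)=q-\int_{-\ell}^{\ell}\phi_t(a)\big(\Psi(z-a)-1\big)\,da,\qquad q=\int_{|a|>\ell}\phi_t=e^{-\Theta(\sqrt m)}.$$
By Jensen's inequality, $\|\Psi_*-q\|_\beta^2+\|\Psi_*'\|_\beta^2\le\xi$. Also $|\Psi_*''|\le C$. By Bayes' rule,
$$\frac{J(U)}\beta=\int_{-\ell}^{\ell}\phi_t(a)\int\frac{\Psi'(z-a)^2}{\Psi(z-a)}\phi_\beta(z)\,dz\,da+\int\frac{(\Psi_*')^2}{\Psi_*}\phi_\beta .$$
A positive function on $\mathbb R$ with $|f''|\le C$ satisfies $(f')^2\le2Cf$. Separating the cases $f\ge b/2$ and $f<b/2$ gives, for any $b>0$,
$$\frac{(f')^2}f\le\frac{2(f')^2}b+\frac{8C(f-b)^2}{b^2}.$$
Use $b=1$ for $\Psi$ and $b=q$ for $\Psi_*$. Then $J(U)\le C\xi/q^2=r^{2m}e^{o(m)}$.

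*Entropy.* The event $U=*$ has probability at most $q+\sqrt\xi$, and on it $V$ takes $e^{O(m^2)}$ values. It contributes $o(1)$. Otherwise,
$$\mathbb P[V=j\mid U=a]=\frac{\omega_j\phi(x_j+a)}{s_a},\qquad s_a=\int\Psi(z-a)\phi_\beta(z)\,dz,$$
and $|s_a-1|\le\sqrt\xi$ by (9). Hence
$$H(V|U)=\mathbb E\big[\mathbf 1\{U\ne*\}\big(\ln\Gamma(x_V,x_V)-\ln\phi(G)\big)\big]+o(1).\tag{10}$$
If $|G|\le\ell$, then $|x_V|\le2\ell$, and Lemma 3 gives $\Gamma(x_V,x_V)\sim\kappa$. The event $|G|>\ell$ has probability $O(m^{-1/2})$, and on it $\Gamma\le Cm$. Thus
$$H(V|U)\le\ln\kappa+\tfrac12\ln(2\pi e)+o(1),$$
which is the claim. ∎

*Proof of achievability in Theorem 3.* Let $G$ be as in (4), with $G-X-W$ a Markov chain. Apply the quantizer with $\beta=\rho^2(1-D)$, and set $Y=\sqrt{1-D}\,\hat G$. Fix $0<\alpha<1$ and take
$$m=\Big\lfloor(1-\alpha)\frac{\pi t}{2e}e^{2R_s}\Big\rfloor .$$
Then $I(X;U,V)\le I(X;G)=R$, and $I(O;V|U)\le H(V|U)\le R_s$ for large $R_s$. Moreover $\mathbb E(X-Y)^2\le D+e^{-m^2}$. Lemmas 1 and 4 give
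$$\delta_{\rm s}\le\delta_{\rm g}\le r^{2m}e^{o(m)}=\exp\big(-(1-\alpha+o(1))\,c(\beta)\,e^{2R_s}\big).$$
Let $\alpha\to0$. In part (b), $\beta\to\rho^2$, and the estimates are uniform near that value. ∎

## V. Converse for Large Key Rates

Lemma 2 controls a Hellinger distance, whereas (7) concerns a $\chi^2$ divergence, which may be infinite. Discarding a tail passes from one to the other without losing anything in the exponent.

**Lemma 5.** Let $\epsilon$ be sufficiently small in terms of $\beta$, and let $\mu$ be a probability measure with $d_H^2(T\mu,\phi)\le\epsilon$. For some $b\ge\sqrt{\ln(1/\epsilon)}$, the restriction $\tilde\mu$ of $\mu$ to $[-b,b]$ satisfies
$$\int\frac{(T\tilde\mu-\phi)^2}\phi\le C\epsilon\ln\frac1\epsilon .$$

*Proof.* Put $p=T\mu$. Define $L>0$ by $\phi(L)=\epsilon\ln(1/\epsilon)$, so that $L\sim\sqrt{2\ln(1/\epsilon)}$.

We claim that $p\le20\phi$ on $[-L,L]$. Suppose this fails at $w$. Since $(\ln p)''\ge-1/(1-\beta)$, one choice of sign gives
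$$p(w\pm v)\ge p(w)e^{-v^2/(2(1-\beta))}\qquad\text{for all }v\ge0.$$
For $0\le v\le1/L$ we have $\phi(L)/3\le\phi(w\pm v)\le e\phi(w)$. So $p\ge4\phi$ on that interval, and $d_H^2(p,\phi)\ge\phi(L)/(3L)>\epsilon$, a contradiction. The claim implies
$$\int_{-L}^L\frac{(p-\phi)^2}\phi\le(1+\sqrt{20})^2\epsilon.\tag{11}$$

As a function of $w$, the ratio $B_g(w)=\phi_{1-\beta}(w-\sqrt\beta g)/\sqrt{\phi(w)}$ is proportional to $e^{-\alpha(w-\sigma g)^2}$, where
$$\alpha=\frac{1+\beta}{4(1-\beta)},\qquad\sigma=\frac{2\sqrt\beta}{1+\beta}<1 .$$
Take $b=L/\sigma$. Suppose exactly one of $w$ and $\sigma g$ lies in $[-L,L]$. Then an endpoint $\pm L$ lies between them, so $B_g(w)\le B_g(\pm L)e^{-\alpha(w\mp L)^2}$. Integrating over such $g$ gives
$$\frac{|T\tilde\mu(w)-p(w)\mathbf 1\{|w|\le L\}|}{\sqrt{\phi(w)}}\le\sum_\pm\frac{p(\pm L)}{\sqrt{\phi(L)}}\,e^{-\alpha(w\mp L)^2}.$$
By the claim, the right side has squared $L^2$ norm at most $C\phi(L)$. Combine this with (11) and $\int_{|w|>L}\phi\le\phi(L)$. ∎

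**Lemma 6.** Fix $\beta$. Consider a sequence of triples $(U,G,G')$, with $G,G'$ real, and numbers $\epsilon\to0$ such that
$$\mathbb EG^2\le1,\qquad\mathbb E\,d_H^2(TP_{G|U},\phi)\le\epsilon,\qquad\ln\tfrac1\epsilon\cdot\mathbb E\min\{(G-G')^2,1\}\to0 .$$
Then
$$I(G;G'|U)\ge\frac12\ln\frac{\ln(1/\epsilon)}{c(\beta)}-o(1).$$

*Proof.* Put $E=\ln(1/\epsilon)$ and
$$m=\Big\lfloor\frac{E-\sqrt E}{2\ln(1/r)}\Big\rfloor .$$
Then $r^{-2m}\epsilon\le e^{-\sqrt E}$, which vanishes faster than every power of $m$. Let $\zeta(g,g')=\min\{|g-g'|,1\}$, and set
$$\sigma=\big(\sqrt m\,\mathbb E\zeta(G,G')+1/m\big)^{1/3},\qquad\theta=\frac\sigma{\sqrt m},\qquad\Lambda=\frac{\sqrt m}{\sigma^2}.$$
By hypothesis $\sigma\to0$. Hence $\Lambda\theta\to\infty$ and $\Lambda\,\mathbb E\zeta\to0$, and eventually $\theta\ge1/m$ and $\Lambda\ge\sqrt m$.

*Short intervals have small posterior mass.* Call $u$ good if $d_H^2(TP_{G|U=u},\phi)\le m\epsilon$. The other values have probability at most $1/m$. For good $u$, let $\tilde\mu$ be the restriction of $P_{G|U=u}$ given by Lemma 5. It retains all of $[-2\ell,2\ell]$. With $\lambda=\tilde\mu/\phi$, equation (6) gives $\|\Psi-1\|_\beta^2\le Cm^2\epsilon$.

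For $|y|\le\ell$, the function $f=\Gamma(\cdot,y)^2$ is nonnegative and lies in the span of $\eta_0,\dots,\eta_{2m-2}$. It has $\int f=\Gamma(y,y)$ and $\int f^2\le Cm^3$. By (7) and Cauchy–Schwarz,
$$\nu(f)^2\le Cm^3\sum_{k<2m}\nu(\eta_k)^2\le Cm^5r^{-2m}\epsilon\to0 .$$
So $\int f\,d\lambda\le(1+o(1))\kappa$. By Lemma 3, $f\ge(1-o(1))\kappa^2$ within distance $\theta$ of $y$. Therefore, uniformly over good $u$ and intervals $I$ of length $\theta$,
$$\kappa\,\lambda(I\cap[-\ell,\ell])\le1+o(1).\tag{12}$$

*From mass to information.* Let $\mathcal A=\{U\text{ is good},\ |G|\le\ell\}$, so that $\mathbb P(\mathcal A^c)\le2m^{-1/2}$. Define
$$F(u,g,g')=\frac{\kappa\,e^{-\Lambda\zeta(g,g')}}{\phi(g)}$$
on $\mathcal A$, and $F=1$ elsewhere. Tile the line with intervals of length $\theta$, one of them centered at $g'$. For good $u$, (12) gives
$$\int_{-\ell}^{\ell}F\,dP_{G|U=u}\le(1+o(1))\Big(1+2\sum_{j\ge1}e^{-\Lambda\theta(j-1/2)}+\Big(\frac{2\ell}\theta+2\Big)e^{-\Lambda}\Big)=1+o(1).$$
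Hence $F$ has mean at most $1+o(1)$ under $P_UP_{G|U}P_{G'|U}$. The Donsker–Varadhan inequality yields
$$I(G;G'|U)\ge\mathbb E\Big[\mathbf 1_{\mathcal A}\Big(\ln(\kappa\sqrt{2\pi})+\frac{G^2}2\Big)\Big]-\Lambda\,\mathbb E\zeta-o(1).$$

By convexity of $d_H^2$ and (1), $G$ converges weakly to $\mathcal N(0,1)$. Truncating $G^2$ then shows that $\liminf\mathbb E[\mathbf 1_{\mathcal A}G^2]\ge1$. Also $\mathbb P(\mathcal A^c)\ln\kappa\to0$. The right side is therefore at least $\frac12\ln(2\pi e\kappa^2)-o(1)$, and
$$2\pi e\kappa^2=\frac{2em}{\pi t}\sim\frac E{c(\beta)}.\qquad∎$$

*Proof of the converse in Theorem 3.* (a) Fix $R$, and take any sequence of pairs $(R_s,\epsilon)$ with $\delta_{\rm g}<\epsilon\to0$. Lemma 1 supplies admissible triples with $\mathcal L\le\epsilon$. Let $G$ be as in Lemma 2 and $G'=Y/\sqrt{1-D}$. Lemma 6 applies with $C\epsilon$ in place of $\epsilon$, so
$$R_s\ge I(Y;V|U)\ge I(G;G'|U)\ge\frac12\ln\frac{\ln(1/\epsilon)}{c(\beta)}-o(1).$$
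Holding $R_s$ fixed rules out $\delta_{\rm g}=0$. Taking $R_s\to\infty$ and $\epsilon=2\delta_{\rm g}$ gives the required bound on the limit.

(b) It suffices to treat $\delta_{\rm s}$. Suppose that $\delta_{\rm s}<\epsilon=\exp(-c'e^{2R_s})$ along a subsequence, for some $c'>c(\rho^2)$. Take admissible triples with $\mathcal L\le\epsilon$, and apply Lemma 6 with parameter $\rho^2$, $G=X$ and $G'=Y$. The Hellinger hypothesis, with $C\epsilon$, follows from (3). The last hypothesis holds because $e^{2R_s}(e^{-2R}+\epsilon)\to0$. We obtain
$$R_s\ge I(X;Y|U)\ge R_s+\frac12\ln\frac{c'}{c(\rho^2)}-o(1),$$
a contradiction. ∎

## VI. Gaussian Channel Special Case

With the public variable $U$ removed, the same lemmas concern the channel $W=\sqrt\beta\,G+\sqrt{1-\beta}\,N$ under the constraint $\mathbb EG^2\le1$. Its signal-to-noise ratio is $\beta/(1-\beta)$, and its capacity is $C_0=\frac12\ln\frac1{1-\beta}$. The entropy-constrained capacity [10] and the strong data processing curve [9] are
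$$C_H(h)=\sup_{H(G)\le h}I(G;W),\qquad F_I(h)=\sup_{\substack{V-G-W\\ I(V;G)\le h}}I(V;W).$$
Taking $V=G$ shows that $C_H\le F_I$.

**Theorem 4.** For fixed $0<\beta<1$,
$$\lim_{h\to\infty}e^{-2h}\ln\frac1{C_0-C_H(h)}=\lim_{h\to\infty}e^{-2h}\ln\frac1{C_0-F_I(h)}=c(\beta).$$

*Proof.* For the converse, note that
$$C_0-I(V;W)\ge\mathrm{KL}(P_W\|\phi)+I(G;W|V),$$
and suppose the left side is at most $\epsilon$. Let $G'$ be a conditionally independent copy of $G$ given $V$. The triangle inequality through $P_{W|V}$ gives
$$2\,\mathbb E\Big[1-e^{-\frac{\beta(G-G')^2}{8(1-\beta)}}\Big]=\mathbb E\,d_H^2(T\delta_G,T\delta_{G'})\le4I(G;W|V)\le4\epsilon .$$
So Lemma 6 applies with $U$ constant as $\epsilon\to0$. Since $I(G;G')\le I(V;G)\le h$, both upper limits are at most $c(\beta)$.

For achievability, build the nodes of Section IV for a parameter $\beta'>\beta$, and let $\mathbb P[G=x_j]=\omega_j\phi(x_j)/s_0$. Let $W'$ be the output of the $\beta'$ channel. By (6) and (9), $\chi^2(P_{W'}\|\phi)\le\xi/s_0^2$. Cauchy–Schwarz then gives $v=\mathbb EG^2\to1$. The calculation following (10), with Chebyshev's inequality for the tail, bounds $H(G)$ by $\frac12\ln\frac{2em}{\pi t}+o(1)$.

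The divergence of $W'$ from the centered Gaussian with the same second moment is at most $\mathrm{KL}(P_{W'}\|\phi)\le\xi/s_0^2$. Now send $G/\sqrt v$ over the $\beta$ channel. For large $m$, its output can be obtained from $W'$ by scaling and adding independent Gaussian noise, and this operation carries the matched Gaussian to $\phi$. By data processing, the gap to capacity is at most $\xi/s_0^2$. Choosing $m$ as in Section IV shows that both lower limits are at least $c(\beta')$. Let $\beta'\downarrow\beta$. ∎

## VII. Numerical Comparison with Uniform Quantization

The numerical scheme of [1] publishes the index of a uniform quantizer modulo an integer. Its fine-grid version is $U=G\bmod\Delta$. As $\Delta\to0$, the Poisson summation formula gives
$$H(G|U)=\ln\frac{\sqrt{2\pi e}}\Delta+o(1),\qquad\ln\frac1{J(U)}\sim\frac{4\pi^2(1-\beta)}{\Delta^2}.$$
This scheme also has a doubly exponential loss, with constant $\frac{2\pi}e(1-\beta)$.

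| $\beta$ | 0.01 | 0.1 | 0.5 | 0.9 |
|---|---|---|---|---|
| Optimal, $c(\beta)$ | 6.12 | 3.44 | 1.32 | 0.235 |
| Uniform quantizer | 2.29 | 2.08 | 1.16 | 0.231 |

With $\beta=1/\cosh y$, the ratio of the two constants is $(y/2)/\tanh(y/2)>1$. The uniform quantizer thus has a strictly suboptimal constant for every $\beta$, and the ratio grows without bound as Eve's observation becomes weaker.

## VIII. Conclusion

We have added a noisy look at the source to the Gaussian secrecy problem of [1]. The key rate needed for the ideal payoff is $\frac12\ln\frac1{1-\beta}$ against a weak eavesdropper, $R$ under causal source awareness, and infinite under causal general awareness. Approximate optimality remains cheap. In the last scenario the loss is $\exp(-(c(\beta)+o(1))e^{2R_s})$ as $R_s\to\infty$, and this is attained by publishing the error of a randomized Hermite quantizer and encrypting its index. The exact loss at a given finite key rate remains open under general awareness, and under source awareness when $R_s<R$.
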